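# Diagonal Uncertainty Propagation and its Limitations for Safe Policy Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe Policy Improvement (SPI) needs reliable error bars for values estimated from a fixed data set. In the comparison of Scholl et al., the sharpest safety bounds come from DUIPI, which propagates variances through the Bellman equation and drops all covariances. We determine exactly how wrong this can be. For a deterministic policy on $S$ states, the worst-case ratio of the true variance to DUIPI's variance is $(1+\gamma)(2/(1-\gamma))^S$. Tuning does not repair the algorithm: with exponentially many episodes, it can still lose a constant against the baseline for all values of its hyper-parameter at once. Finally, we bound what a better propagation rule could achieve. Every continuous deterministic rule that stores $k$ real numbers per state misjudges some variance by a factor $\Omega(S/(k\log S))$. This is tight up to the logarithm. For $k=1$, adding standard deviations is optimal up to a constant.

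## 1 Introduction

When a controller is learned from logged data, one wants evidence before deployment that it is not much worse than the policy that produced the log. Scholl et al. [17] examine the bounds offered for this purpose by three SPI algorithms. The two rigorous bounds need very large data sets. The third belongs to the Diagonal Approximation of Uncertainty Incorporating Policy Iteration (DUIPI) [5,16]. It is much sharper on their benchmark and is not violated in any of their runs. They caution that it rests on a linearization, a normality assumption and the omission of covariances. They also report earlier evidence that the covariances matter less in larger MDPs.

In this paper, we ask how far this bound can be made rigorous, and how much any equally cheap method could improve on it. Our results are the following:

- We compute the exact worst-case error of the diagonal approximation for every number of states and every discount factor (Theorem 1). It is exponential in the number of states, even in the large-sample limit where the other two approximations are exact.
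- We derive a finite-sample safety guarantee for DUIPI with an exponentially large hyper-parameter (Theorem 2). We then show that DUIPI needs exponentially many episodes to be safe, however the hyper-parameter is chosen (Theorem 3).
- We determine, up to a logarithm, the best trade-off between memory and accuracy for all continuous deterministic propagation rules (Theorem 4). It separates them exponentially from randomized rules.

Section 2 fixes the notation and Section 3 describes earlier work. Section 4 analyzes DUIPI and Section 5 treats general rules. Section 6 discusses what the results mean for the experiments in [17].

## 2 Mathematical Framework

We consider a finite MDP with $S=|\mathcal S|\ge2$ non-terminal states, transition probabilities $P$, bounded rewards and discount factor $0<\gamma<1$. We write $\varepsilon=1-\gamma$. A transition may lead to a terminal state of value zero, which is not counted in $S$. For a state-action pair $x$ and a next state $s'$, the reward has mean $R(x,s')$ and variance $\sigma^2(x,s')$.

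A policy $\pi$ has value functions $V^\pi$ and $Q^\pi$. For pairs $x$ and $y=(s',a')$, let

$$K(x,y)=\gamma P(s'|x)\pi(a'|s'),\qquad G=(I-K)^{-1},\qquad G_2=(I-K^{\circ2})^{-1},$$

where $K^{\circ 2}$ is the entrywise square. Squares, roots and inequalities of vectors are also entrywise, and $\|\cdot\|$ is the Euclidean norm. We add the superscript $\pi$ only where needed.

The data are collected by a baseline policy $\pi_b$ and contain $N(x)$ transitions from $x$. Hats denote quantities of the maximum likelihood MDP, and $\hat R(x)$ is the average reward observed at $x$. Subtracting the true and the estimated Bellman equation gives

$$\hat Q^\pi-Q^\pi=\hat G^\pi\Delta^\pi,\qquad \Delta^\pi=\hat R+\hat K^\pi Q^\pi-Q^\pi. \tag{1}$$

## 3 Related Work

Scholl et al. [17] distinguish algorithms that penalize the action-value function from algorithms that restrict the policy set. We study the first class.

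### 3.1 RaMDP

RaMDP [15,10] subtracts $\kappa/\sqrt{N(x)}$ from each estimated reward. Its total penalty is therefore $\kappa\hat G\sqrt{\hat w}$ with $\hat w=1/N$. We call $G\sqrt w$ the *additive* propagation of the local variances $w$. Penalties of this form underlie the standard guarantees for pessimistic offline learning [7].

### 3.2 DUIPI

DUIPI [5,16] estimates the variance of $\hat Q$ by the solution of

$$\hat u=\hat w+\hat K^{\circ2}\hat u,\qquad\text{that is,}\qquad \hat u=\hat G_2\hat w. \tag{2}$$

Its local term is

$$\hat w(x)=\sum_{s'}\big(\hat R(x,s')+\gamma\hat V(s')\big)^2\operatorname{Var}\hat P(s'|x)+\sum_{s'}\hat P(s'|x)^2\operatorname{Var}\hat R(x,s'), \tag{3}$$

where the variances of $\hat P$ come from a Dirichlet posterior. These equations apply the diagonal propagation formula of [17, Section 3.3] to the Bellman equation, with every derivative squared. The resulting lower bound is

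$$Q_u=\hat Q-\xi\sqrt{\hat u},\qquad \xi\ge0.$$

Its nominal confidence level is $\Phi(\xi)$, where $\Phi$ is the standard normal distribution function.

The improvement step moves probability towards the visited action with the largest $Q_u$. We call $\pi$ a *DUIPI policy* if it is a rest point of this step: in each visited state, it is supported on the maximizers of its own $Q_u$ among the visited actions.

The inventors of DUIPI compared it empirically with full covariance propagation [5,16]. We know of no earlier worst-case analysis.

### 3.3 Uncertainty Bellman Equations and Sketches

The first-order variance of estimated values is classical [12]. O'Donoghue et al. [13] bound the posterior variance by a Bellman recursion with one number per pair. Luis et al. [11] give an exact recursion, but its local term requires joint posterior information about the values of the successors. Janz et al. [6] show that ignoring dependence between values can defeat posterior sampling.

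Computing a variance amounts to computing a Euclidean norm. For data streams, it is known that estimating this norm deterministically takes many more bits than estimating it with randomness [1,2]. Theorem 4 is related in spirit. It allows exact real numbers, so its proof uses topology in place of counting.

## 4 The Error of the Diagonal Approximation

### 4.1 Preliminaries

Fix an MDP and a policy. Let the amount of data $n$ grow, with $N(x)/n\to\nu(x)>0$ for constants $\nu(x)$. Put $Y(x,s')=R(x,s')+\gamma V(s')$. The entry $\Delta(x)$ in (1) is an average of martingale differences. By the martingale central limit theorem, $\sqrt n(\hat Q(x)-Q(x))$ is asymptotically centered normal with variance

$$v(x)=\sum_yG(x,y)^2w(y),\qquad w(x)=\frac{\operatorname{Var}_{s'\sim P(\cdot|x)}Y(x,s')+\sum_{s'}P(s'|x)\sigma^2(x,s')}{\nu(x)}.$$

For any fixed Dirichlet prior and the usual estimate of the reward variance, $n\hat u$ converges to $u=G_2\tilde w$, where

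$$\tilde w(x)=\frac{\sum_{s'}P(s'|x)\big[(1-P(s'|x))Y(x,s')^2+\sigma^2(x,s')\big]}{\nu(x)}.$$

Hence, if $v(x)>0$,

$$\mathbb P\big(Q(x)\ge Q_u(x)\big)\longrightarrow\Phi\Big(\xi\sqrt{u(x)/v(x)}\Big). \tag{4}$$

The validity of DUIPI's bound is thus decided by the ratio $v/u$.

### 4.2 The Exact Worst Case

Suppose the policy uses at most $m$ actions in each state. Define

$$\Lambda=\frac{m+1-2\gamma}{(1-\gamma)^2},\qquad \Gamma=\frac2m(\Lambda-1)\Lambda^{S-1}.$$

Note that $\Lambda-1=(m-\gamma^2)/\varepsilon^2$. For deterministic policies,

$$\Gamma=(1+\gamma)\Big(\frac2{1-\gamma}\Big)^S.$$

**Theorem 1.** *For every MDP with $S$ states and every policy that uses at most $m$ actions per state, $v\le\Gamma u$. For every $S\ge2$, $m\ge1$ and $\gamma\in(0,1)$, the constant $\Gamma$ is the smallest possible. Consequently, the infimum of the limiting confidence level (4) over these MDPs, policies and pairs is exactly $\Phi(\xi/\sqrt\Gamma)$.*

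The entry $G(x,y)$ is the sum of the weights of all paths from $x$ to $y$, and $G_2(x,y)$ is the sum of their squares. There can be infinitely many paths. The following proposition compares the two sums nevertheless.

**Proposition 1.** *For every nonnegative vector $\omega$ and all pairs $x,y$,*

$$(G\sqrt\omega)^2\le\Lambda^S\,G_2\omega, \tag{5}$$

$$G(x,y)^2\le\frac\Gamma2\,G_2(x,y). \tag{6}$$

*Proof.* We first pass from pairs to states. Define

$$f(s)=\sum_a\pi(a|s)(G\sqrt\omega)(s,a),\qquad h(s)=\sum_a\pi(a|s)^2(G_2\omega)(s,a).$$

These vectors satisfy $f=c+Tf$ and $h=c_2+T_2h$, where

$$c(s)=\sum_a\pi(a|s)\sqrt{\omega(s,a)},\qquad T(s,s')=\gamma\sum_a\pi(a|s)P(s'|s,a),$$

$$c_2(s)=\sum_a\pi(a|s)^2\omega(s,a),\qquad T_2(s,s')=\gamma^2\sum_a\pi(a|s)^2P(s'|s,a)^2.$$

By Cauchy–Schwarz, $c^2\le mc_2$ and $T^{\circ2}\le mT_2$. The vectors $f$ and $h$ vanish at the same states. We delete those states, which can only lower the exponents of $\Lambda>1$ below. Put $r=f/\sqrt h$. We have

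$$(G\sqrt\omega)(x)=\sqrt{\omega(x)}+\gamma\sum_sP(s|x)f(s),\qquad (G_2\omega)(x)=\omega(x)+\gamma^2\sum_sP(s|x)^2h(s).$$

Another application of Cauchy–Schwarz therefore gives

$$(G\sqrt\omega)(x)^2\le\big(\mathbf 1\{\omega(x)>0\}+\|r\|^2\big)\,(G_2\omega)(x). \tag{7}$$

To bound $\|r\|$, set $M(s,s')=T(s,s')\sqrt{h(s')/h(s)}$ and $b=c/\sqrt h$. Then $(I-M)r=b$ and $\det(I-M)=\det(I-T)$. Moreover,

$$\sum_{s'}M(s,s')^2+b(s)^2\le m\,\frac{(T_2h)(s)+c_2(s)}{h(s)}=m.$$

Let $q_s=1-T(s,s)\ge\varepsilon$. Row $s$ of the matrix $W=[\,I-M\mid b\,]$ has squared norm at most

$$m+1-2T(s,s)=m-1+2q_s\le\varepsilon\Lambda q_s. \tag{8}$$

Since $W=(I-M)[\,I\mid r\,]$, Hadamard's inequality yields

$$\det(I-T)^2\,(1+\|r\|^2)=\det(WW^{\top})\le\Lambda^S\prod_s\varepsilon q_s.$$

Lemma 1 below shows that $\prod_s\varepsilon q_s\le\det(I-T)^2$. So $1+\|r\|^2\le\Lambda^S$, and (7) proves (5).

For (6), first let $x=y$. Then $G(x,x)^2\le\varepsilon^{-2}\le\Gamma/2$, because $(\Lambda-1)/m\ge1/\varepsilon$, $\Lambda\ge1/\varepsilon$ and $S\ge2$. Also $G_2(x,x)\ge1$, so (6) holds.

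Now let $x\ne y=(s_*,a_*)$, and let $\omega$ be the indicator of $y$. We may assume $\pi(a_*|s_*)>0$, since otherwise $G(x,y)=0$. The vector $b$ is supported on $s_*$, and $c_2=c^2$. The equation for $h(s_*)$ gives

$$b(s_*)^2\le1-T_2(s_*,s_*)\le\frac{m-T(s_*,s_*)^2}{m}\le\frac{\Lambda-1}m\,\varepsilon q_{s_*}.$$

The last step uses that $(m-t^2)/(1-t)$ is increasing on $[0,\gamma]$.

By Cramer's rule, the cofactors of row $s_*$ of $I-M$ form the vector $\det(I-T)\,r/b(s_*)$. Replace that row by the unit vector $r/\|r\|$. Hadamard's inequality and (8) then give

$$\det(I-T)^2\,\|r\|^2\le b(s_*)^2\prod_{s\ne s_*}\varepsilon\Lambda q_s.$$

By Lemma 1, $\|r\|^2\le\Gamma/2$. As $\omega(x)=0$, inequality (7) proves (6). ∎

The proof used the following determinant inequality.

**Lemma 1.** *Let $T$ be a nonnegative square matrix with row sums at most $1-\varepsilon$, and let $q_s=1-T(s,s)$. Then $\det(I-T)\ge\prod_s\sqrt{\varepsilon q_s}$.*

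*Proof.* Fix the diagonal. The off-diagonal part of row $s$ ranges over the nonnegative vectors of sum at most $q_s-\varepsilon$. The determinant is affine in each row. It is therefore minimized by a matrix in which each row $s$ has at most one nonzero off-diagonal entry, equal to $q_s-\varepsilon$.

These entries form a directed graph whose cycles are disjoint and have length at least two. The determinant factors over the strongly connected components. A vertex on no cycle contributes $q_s\ge\sqrt{\varepsilon q_s}$. A cycle $Z$ contributes

$$\prod_{s\in Z}q_s-\prod_{s\in Z}(q_s-\varepsilon)\ \ge\ \varepsilon\prod_{s\in Z\setminus\{j\}}q_s\qquad\text{for every }j\in Z.$$

Take the geometric mean of this bound for two different vertices $j,j'$. It equals $\sqrt{\varepsilon q_j}\sqrt{\varepsilon q_{j'}}\prod_{s\in Z\setminus\{j,j'\}}q_s$, which is at least $\prod_{s\in Z}\sqrt{\varepsilon q_s}$. ∎

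*Proof of Theorem 1.* For a probability vector $p$,

$$\operatorname{Var}_pY=\frac12\sum_{i\ne j}p_ip_j(Y_i-Y_j)^2\le2\sum_ip_i(1-p_i)Y_i^2.$$

Hence $w\le2\tilde w$, and (6) gives $v\le\Gamma u$.

For sharpness, take states $1,\dots,S$ and $\theta\in(0,1)$. The policy is uniform over $m$ actions with identical transitions. Each of them stays in the current state with probability $1-\theta$. Otherwise, it terminates if the state is $1$, and moves from a state $i>1$ to a state $j<i$ drawn with probability $p_{ij}$.

Let $y$ be one of these actions in state $1$, and define $f$ and $h$ as above for the indicator of $y$. The values $f(j)$ and $h(j)$ depend only on states $1,\dots,j$. We can thus choose $p_{ij}$ proportional to $f(j)/h(j)$, recursively in $i$. Put

$$t=\gamma(1-\theta),\qquad\lambda=\frac{m-t^2}{(1-t)^2},\qquad E_i=\frac{f(i)^2}{h(i)}.$$

Then $E_1=\lambda/m$. For $i>1$,

$$f(i)=\frac{\gamma\theta}{1-t}\sum_{j<i}p_{ij}f(j),\qquad h(i)=\frac{\gamma^2\theta^2}{m-t^2}\sum_{j<i}p_{ij}^2h(j).$$

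It follows that $E_i=\lambda\sum_{j<i}E_j$, and so $\sum_iE_i=\frac\lambda m(1+\lambda)^{S-1}$.

Add to state $S$ an action that the policy does not use. It leads to $j\in\{1,\dots,S\}$ with probability proportional to $f(j)/h(j)$. For this pair $x$, we have $G(x,y)^2/G_2(x,y)=\sum_iE_i$.

It remains to choose deterministic rewards. Any array $Y$ can be realized: set $Q(x')=\sum_{s'}P(s'|x')Y(x',s')$, let $V$ be the $\pi$-average of $Q$, and put $R=Y-\gamma V$. We let $Y$ be $1$ on the self-loop of $y$, $-1$ on its terminating transition, and $0$ elsewhere. Then $w$ and $\tilde w$ vanish outside $y$, and $w(y)=2\tilde w(y)>0$. Hence, for every $\nu$,

$$\frac{v(x)}{u(x)}=\frac{2\lambda}m(1+\lambda)^{S-1}\longrightarrow\Gamma\qquad(\theta\to0).$$

The last claim of the theorem follows from (4). ∎

The unused action matters little. For $m=1$, the ratio for the policy's own value in state $S$ is $2E_S$, which tends to $\frac{1+\gamma}2\Gamma$.

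### 4.3 The Safety Guarantee

Proposition 1 also applies to the estimated MDP. Together with the usual argument for pessimism [15,7], it gives a guarantee that needs neither linearization nor normality.

**Theorem 2.** *Suppose every pair has been visited. Let $\pi$ be a DUIPI policy with local terms $\hat w$ that uses at most $m$ actions per state. Assume that $|\Delta^\pi|$ and $|\Delta^{\pi_b}|$ are at most $\xi_0\sqrt{\hat w}$. If $\xi\ge\xi_0\Lambda^{S/2}$, then $Q^\pi\ge Q_u$, and in every state*

$$V^\pi(s)\ge V^{\pi_b}(s)-(\xi+\xi_0)\sum_a\pi_b(a|s)\big(\hat G^{\pi_b}\sqrt{\hat w}\big)(s,a).$$

*Proof.* By (1) and (5), $\hat Q^\pi-Q^\pi\le\xi_0\hat G^\pi\sqrt{\hat w}\le\xi\sqrt{\hat u}$. This is the first claim.

Equation (2) implies $\sqrt{\hat u}\le\sqrt{\hat w}+\hat K^\pi\sqrt{\hat u}$. Since $\pi$ is greedy for $Q_u$,

$$Q_u\ge\hat R-\xi\sqrt{\hat w}+\hat K^\pi Q_u\ge\hat R-\xi\sqrt{\hat w}+\hat K^{\pi_b}Q_u.$$

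Iterating this inequality and applying (1) to $\pi_b$ gives $Q_u\ge Q^{\pi_b}-(\xi+\xi_0)\hat G^{\pi_b}\sqrt{\hat w}$. Finally,

$$V^\pi(s)\ge\sum_a\pi(a|s)Q_u(s,a)\ge\sum_a\pi_b(a|s)Q_u(s,a).\qquad∎$$

For $\hat w=1/N$, the hypothesis on $\Delta$ is the kind of concentration event used for RaMDP. The conclusion is weaker than for additive propagation by a factor of order $\Lambda^{S/2}$.

### 4.4 Shortcomings of the Algorithm

An algorithm might choose good policies in spite of wrong error bars. We now show that DUIPI does not, even if $\xi$ is tuned with knowledge of the true MDP. We need only a weak property of the local terms.

**Assumption 1.** There is a constant $C\ge1$ such that the following holds whenever all rewards and estimated values lie in $[0,1]$. Every visited pair satisfies $\hat w(x)\le C/N(x)$. If all observed transitions from $x$ terminate and their rewards have empirical variance $\hat\sigma^2$, then $\hat w(x)\ge\hat\sigma^2/(CN(x))$.

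This holds for $\hat w=1/N$. It also holds for (3) when $\operatorname{Var}\hat R$ is the sample variance divided by the count, with any bounded default for fewer than two samples. Indeed, the Dirichlet variances in a row sum to at most $1/N(x)$ for every prior.

**Theorem 3.** *Let Assumption 1 hold, and put $\beta=1/(100C^2)$. For every $\delta>0$, all sufficiently large $L$ and every $\gamma\in[1-\frac1{100L},1)$, there are*

- *an MDP with $3L-1$ states, at most two actions per state and returns in $[0,1]$,*
- *a baseline $\pi_b$ and a number $n\ge e^{\beta L}$*

*with the following property. With probability at least $1-\delta$ over $n$ episodes of $\pi_b$ from the initial state $s_0$, simultaneously for all $\xi\ge0$, the DUIPI policy $\pi$ is unique and*

$$V^\pi(s_0)\le V^{\pi_b}(s_0)-0.07.$$

*On the same event, RaMDP with $\kappa=1$ loses less than $0.006$.*

The construction uses a combination lock, as in [18], and the known bias of maximum likelihood values on discounted cycles [4].

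*Proof.* **The MDP.** Layer $0$ consists of $s_0$, and layers $1,\dots,L-1$ have two states each. Each of these states has two actions:

- *Quit* terminates with a Bernoulli reward of mean $0.58$.
- *Go* has reward zero and leads to a uniformly random state of the next layer.

Layer $L$ consists of $L$ waiting states with one action. This action terminates with reward $1$ with probability $\varepsilon$, and otherwise stays with reward zero. A waiting state has value $1/(1+\gamma)$.

The baseline quits with probability $\beta$ wherever it can. Note that $\gamma^L\ge0.99$. For large $L$, the baseline's value therefore lies in $[0.57,0.58]$. Always choosing *go* has value $\gamma^L/(1+\gamma)\le1/2$. It suffices to show that this is the only DUIPI policy.

**The data.** Take $n=\lceil L^{1/3}(1-\beta)^{-L}\rceil$ and put $n_i=n(1-\beta)^i$. With probability tending to one as $L\to\infty$, the following hold for all states $s$ in layers $i<L$:

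1. $N(s,\text{go})\ge n_i/3$ and $4\le N(s,\text{quit})\le2\beta n_i$.
2. $\hat R(s,\text{quit})\in[0.575,0.585]$, so the empirical reward variance is at least $0.24$.
3. If $i<L-1$, both probabilities $\hat P(s'|s,\text{go})$ are at most $0.55$.
4. No waiting state is entered by two episodes.
5. If $i=L-1$, then $\sum_z\hat P(z|s,\text{go})\hat V(z)\ge0.595$.

Items 1–3 concern $O(L)$ binomial counts, each with mean at least $\beta L^{1/3}/5$. They follow from Chernoff's inequality and a union bound. Item 4 fails with probability at most $n_L^2/L\to0$.

For item 5, consider a waiting state $z$ visited by a single episode, which spends $\tau$ steps there. Then

$$\hat V(z)=\frac{1/\tau}{1-\gamma(1-1/\tau)}=\frac1{\gamma+\varepsilon\tau}\in(0,1].$$

The waiting times are independent geometric variables, independent of the routes taken. As $\varepsilon\to0$, the expectation of $1/(\gamma+\varepsilon\tau)$ tends to

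$$\int_0^\infty\frac{e^{-t}}{1+t}\,dt=0.596\ldots$$

Item 5 now follows from items 1 and 4 and Hoeffding's inequality.

**The decisions.** Assume items 1–5. A visited waiting state has

$$\hat u(z)\le\frac{C/\tau}{1-(1-1/\tau)^2}\le C.$$

We show by backward induction that, in every state $s$ of layer $i<L$, a DUIPI policy chooses *go* and $\hat u(s,\text{go})\le7C/n_i$.

In layer $L-1$, write $N=N(s,\text{go})$. By item 4, the estimated successor is uniform on $N$ states. Thus $\hat u(s,\text{go})\le C/N+N\cdot C/N^2\le6C/n_{L-1}$. In an earlier layer, item 3 and the induction hypothesis give

$$\hat u(s,\text{go})\le\frac{3C}{n_i}+0.55\cdot\frac{7C}{(1-\beta)n_i}\le\frac{7C}{n_i}.$$

In both cases,

$$\hat u(s,\text{quit})\ge\frac{0.24}{2C\beta n_i}=\frac{12C}{n_i}>\hat u(s,\text{go}).$$

Since all later layers choose *go*, items 5 and 2 give

$$\hat Q(s,\text{go})\ge0.99\cdot0.595>0.585\ge\hat Q(s,\text{quit}).$$

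So *go* has both the larger estimated value and the smaller estimated variance. It is the unique maximizer of $Q_u$ for every $\xi\ge0$, which completes the induction.

For RaMDP, a visited waiting state has adjusted reward $1/\tau-1/\sqrt\tau\le0$. Quitting has positive adjusted reward by items 1 and 2. RaMDP therefore quits by layer $L-1$, and its value is at least $0.99\cdot0.58>0.574$. ∎

## 5 General Propagation Schemes

Additive propagation never underestimates the variance, but it can overestimate it by a factor $S$. We now ask whether another recursion, possibly with more memory, can do better.

### 5.1 Preliminaries

In this section each state has one action, so we identify states with pairs.

**Definition 1.** A *propagation scheme of width $k$* assigns to each state a vector $\mu(s)\in\mathbb R^k$ by

$$\mu(s)=F_s\big(K(s,\cdot),\,w(s),\,Q,\,\mu\big).$$

Here $F_s$ is continuous and does not depend on $\mu(s')$ when $K(s,s')=0$. The scheme reports a variance $\bar v(s)$, which may be any function of the same information. It has *distortion* $\alpha$ if $v\le\bar v\le\alpha v$ on all acyclic MDPs on $\mathcal S$, for all $\nu$.

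On acyclic MDPs the recursion has a unique solution. A scheme may be nonlinear, may use the identities of the states, and receives the exact local variances. One that errs in both directions is brought into the above form by rescaling. The recursion (2) has width one.

We will use Gromov's Gaussian waist theorem [3]; see also [9].

**Waist theorem.** *Let $g:\mathbb R^p\to\mathbb R^k$ be continuous, with $k\le p$. Let $Z$ and $Z'$ be standard Gaussian vectors in $\mathbb R^p$ and $\mathbb R^k$. There is $y\in\mathbb R^k$ such that $\mathbb P(\operatorname{dist}(Z,g^{-1}(y))\le r)\ge\mathbb P(\|Z'\|\le r)$ for all $r>0$.*

In particular, $\mathbb E\operatorname{dist}(Z,g^{-1}(y))^2\le k$.

### 5.2 Algorithms

**Block-additive propagation.** Split the states into $k$ blocks $\mathcal S_1,\dots,\mathcal S_k$ of size at most $\lceil S/k\rceil$. Set

$$\mu_j(s)=\mathbf 1\{s\in\mathcal S_j\}\sqrt{w(s)}+\sum_{s'}K(s,s')\mu_j(s'),\qquad\bar v(s)=\|\mu(s)\|^2.$$

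Then $\mu_j(s)=\sum_{s'\in\mathcal S_j}G(s,s')\sqrt{w(s')}$. Nonnegativity and Cauchy–Schwarz give $v\le\bar v\le\lceil S/k\rceil v$, also on MDPs with cycles. For $k=1$ this is additive propagation, and for $k=S$ it is exact.

**Randomized propagation.** Draw independent vectors $\zeta_s\sim\mathcal N(0,I_k/k)$ and set $\mu(s)=\sqrt{w(s)}\,\zeta_s+\sum_{s'}K(s,s')\mu(s')$. Then $\|\mu(s)\|^2$ is distributed as $v(s)\chi_k^2/k$. For any fixed MDP, width $O(\log(S/\delta))$ therefore gives all variances within a factor two with probability $1-\delta$. This is the Johnson–Lindenstrauss projection [8], and the same idea underlies randomized value functions [14].

### 5.3 The Lower Bound

**Theorem 4.** *There is a universal $c_0>0$ such that every propagation scheme of width $k$ has distortion at least $c_0S/(k\ln S)$. Every scheme of width one has distortion at least $c_0S$.*

*Proof.* Distortion is at least one, so we may assume $S\ge5$. Let $d=\lfloor(S-1)/2\rfloor$. We use a root, $d$ middle states and $d$ sources. A spare state, if there is one, terminates at once.

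The root leads to a uniformly random middle state. Middle state $i$ leads to a source drawn from a distribution $p_i$. Each source terminates with a fair $\pm1$ reward, and all other rewards are zero. Take $\nu\equiv1$. Then $Q\equiv0$, and $w$ is the indicator of the sources. Hence

$$v(\text{root})=\gamma^4\|\bar p\|^2,\qquad\bar p=\frac1d\sum_ip_i.$$

The vectors stored at the sources do not depend on the $p_i$. So middle state $i$ stores $\phi_i(p_i)$ for some continuous map $\phi_i$. If $\phi_i(p_i)=\phi_i(p_i')$ for all $i$, the root reports the same variance for both MDPs. The distortion is then at least $\|\bar p'\|^2/\|\bar p\|^2$.

Let $\ell=1$ if $k=1$, and $\ell=\lceil576\,k\ln d\rceil$ otherwise. Lemma 2 below provides a random set $B$ of at most $\ell$ sources. For $i=1,\dots,d$ in turn, let

$$U_i=\Big\{j:\ \sum_{i'<i}p_{i'}(j)\le\frac{2(i-1)}d\Big\}.$$

By Markov's inequality, $|U_i|\ge d/2$. Apply Lemma 2 to the restriction of $\phi_i$ to distributions on $U_i$. Let $\mathcal F_i$ be the resulting level set, and choose any $p_i\in\mathcal F_i$. Then

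$$\Big\|\sum_ip_i\Big\|^2\le d+2\sum_i\frac{2(i-1)}d\le3d,\qquad\text{so}\qquad\|\bar p\|^2\le\frac3d.$$

On the other hand, averaging the conclusion of Lemma 2 over $i$ gives a realization of $B$ and points $p_i'\in\mathcal F_i$ with $\bar p'(B)\ge1/8$. By Cauchy–Schwarz, $\|\bar p'\|^2\ge1/(64\ell)$. The distortion is thus at least $d/(192\ell)$. ∎

It remains to construct the level sets.

**Lemma 2.** *Let $d\ge2$ and let $\ell$ be as above. There is a random set $B\subseteq\{1,\dots,d\}$ with $|B|\le\ell$ and the following property. Let $U\subseteq\{1,\dots,d\}$ have at least $d/2$ elements, and let $\phi$ be a continuous map from the distributions on $U$ to $\mathbb R^k$. Then $\phi$ has a nonempty level set $\mathcal F$ with*

$$\mathbb E\max_{p\in\mathcal F}p(B)\ge\frac18.$$

*Proof.* Let $e_j$ denote the point mass at $j$.

For $k=1$, let $B$ be a uniformly random singleton. Let $y$ be a median of the values $\phi(e_j)$, $j\in U$, and put $\mathcal F=\phi^{-1}(y)$. The sets $U^-=\{j:\phi(e_j)\le y\}$ and $U^+=\{j:\phi(e_j)\ge y\}$ each have at least $d/4$ elements. Call $j$ *covered* if some $p\in\mathcal F$ has $p(j)\ge1/2$. For $j\in U^-$ and $j'\in U^+$, the segment from $e_j$ to $e_{j'}$ meets $\mathcal F$, so $j$ or $j'$ is covered. Hence all of $U^-$ or all of $U^+$ is covered, which proves the claim.

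For $k\ge2$, let $Z=(Z^1,\dots,Z^\ell)$ consist of independent standard Gaussian vectors in $\mathbb R^d$. Let $J_l$ be the index of the largest coordinate of $Z^l$, and put $B=\{J_1,\dots,J_\ell\}$.

Set $t=(8\ln d)^{-1/2}$ and $\eta=t/3$. Call $l$ *good* if $J_l\in U$ and the largest coordinate of $Z^l$ leads all others by at least $t$. Shifting the leading coordinate by $t$ shows that such a lead has probability

$$\mathbb E\exp\Big(-t\max_jZ_j^l-\frac{t^2}2\Big)\ge\exp\Big(-t\sqrt{2\ln d}-\frac{t^2}2\Big)\ge\frac12.$$

Here we used Jensen's inequality and $\mathbb E\max_jZ_j^l\le\sqrt{2\ln d}$. By symmetry, $J_l$ is uniform and independent of the lead. So $l$ is good with probability at least $1/4$.

For $z\in\mathbb R^d$, let $\rho(z)$ be the distribution on $U$ with weights proportional to $\max\{0,\ z_j-\max_{i\in U}z_i+\eta\}$. This map is continuous, and it equals $e_j$ if $j\in U$ leads by at least $\eta$. Define

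$$p(z^1,\dots,z^\ell)=\frac1\ell\sum_l\rho(z^l).$$

Apply the waist theorem to $g=\phi\circ p$ to obtain $y$, and put $\mathcal F=\phi^{-1}(y)$.

Let $z$ be a point of $g^{-1}(y)$ nearest to $Z$. At most $\|z-Z\|^2/\eta^2$ indices $l$ have $\|z^l-Z^l\|>\eta$. For every other good index, the lead in $z^l$ is at least $t-2\eta=\eta$, so $\rho(z^l)=e_{J_l}$. Since $p(z)\in\mathcal F$,

$$\mathbb E\max_{p'\in\mathcal F}p'(B)\ge\frac14-\frac k{\eta^2\ell}=\frac14-\frac{72\,k\ln d}\ell\ge\frac18.\qquad∎$$

## 6 Critical Discussion of the Bounds

Scholl et al. [17, Section 7] use $\gamma=0.95$ and a nominal confidence of 99%, which corresponds to $\xi\approx2.33$. With only two states, our example has a variance ratio approaching $2\cdot39^2=3042$ for the value of a deterministic policy. The limiting confidence is then below 52%. For 25 states, the size of their Wet Chicken benchmark, 99% confidence on all MDPs requires $\xi>10^{20}$.

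This does not contradict their experiment, because DUIPI can also overestimate the variance. Adding a constant to all rewards of a non-terminating MDP leaves $v$ unchanged. In contrast, $\tilde w(x)$ grows quadratically in that constant at every pair with a random successor. Wet Chicken has values around 30 to 40 and rewards of at most 4. The inflated local term may therefore offset the missing covariances there. We have not tested this explanation.

Our results concern the worst case. The extremal MDPs of Theorem 1 have rare transitions, and the constants in Theorems 3 and 4 are not optimized. Theorem 3 uses maximum likelihood transition probabilities, so it does not cover implementations that also smooth these with the prior. Theorem 4 concerns backward recursions. It does not exclude computing one row of $G$ by a forward pass, which gives the exact variance at one state.

## 7 Conclusion

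We determined the exact worst-case error of DUIPI's variance and showed that no choice of its hyper-parameter makes the algorithm safe with polynomially many episodes. Among continuous deterministic recursions with one number per state, the additive propagation used by RaMDP is optimal up to a constant. Constant accuracy requires nearly linear memory per state for such recursions, while logarithmic memory suffices with randomization.

Two questions remain open. One is whether the logarithm in Theorem 4 can be removed for all $k$. The other is whether randomized propagation stays reliable at small width when the policy is optimized against it.
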